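\documentclass[10pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[T1]{fontenc}

\def\I{\mathcal{I}}
\def\C{\mathcal{C}}
\def\FamML{\mathcal{F}_{\textup{ML}}}
\def\distswap{\Delta^{\textup{swap}}}
\def\distedge{\Delta^{\textup{edge}}}
\def\distvert{\Delta^{\textup{vert}}}
\def\Cswap{\C^{\textup{swap}}}
\def\Cedge{\C^{\textup{edge}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\desc}{desc}
\DeclareMathOperator{\fas}{fas}

\title{The complexity of being close to a master list:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A master list for a preference system is one ranking of all agents that
induces the preferences of each. Schlotter classified the complexity of
reaching a master list by $k$ swaps, $k$ edge deletions, or $k$ vertex
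deletions. We give a simpler proof of this classification.
It contains an exact algorithm for swaps and a 2-approximation for edge
deletions. When ties are allowed, both were obtained from
\textsc{Subset Feedback Arc Set}, whose known fixed-parameter algorithms need
shadow removal or flow augmentation. We show that iterative compression and
minimum cuts suffice, because subtracting the previous solution turns strict
inequalities into weak ones. Both algorithms then take
$2^{O(k\log k)}|\I|^{O(1)}$ time on an instance~$\I$.
The hardness statements follow from one gadget lemma and standard results.
As in the original, the inapproximability statements assume the Unique Games
Conjecture or $\mathsf{FPT}\neq\mathsf{W}[1]$.
\end{abstract}

\section{Introduction}

In a preference system, the vertices of a graph are agents who rank their
neighbors, possibly with ties. If all these rankings are restrictions of a
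common one, then the common ranking is called a master list.
Schlotter~\cite{Sch} asked how hard it is to reach a master list by a few
swaps, edge deletions, or vertex deletions, and applied the answer to stable
and popular matchings.

Her main result is that the three problems are $\mathsf{NP}$-hard, but behave
differently when the number~$k$ of changes is the parameter. The swap problem
is fixed-parameter tractable. The edge deletion problem is
$\mathsf{W}[1]$-hard, but has a fixed-parameter 2-approximation. The vertex
deletion problem has no fixed-parameter approximation unless
$\mathsf{FPT}=\mathsf{W}[1]$. Theorem~\ref{thm:main} below is the full
statement; it collects the theorems summarized in~\cite[Table~1]{Sch}.

\subsection{Our contribution}

We prove all of Theorem~\ref{thm:main}, using no result of~\cite{Sch}.

The main simplification is in the algorithms. To handle ties, the original
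proof reduces to \textsc{Subset Feedback Arc Set} and invokes the algorithm of
Chitnis et al.~\cite{CCHM}. That algorithm rests on directed shadow removal,
and its dependence on the parameter is $2^{O(k^3)}$. We remove this ingredient.
Both problems can be written with constraints $a<b$ and $a=b$ alone, and for
such constraints there is a change of variables that eliminates strictness:
subtract the assignment that iterative compression already provides
(Lemma~\ref{lem:shift}). What remains is solved by a two-way branching around a
minimum cut, which we also prove. Thus the algorithms depend on nothing beyond
maximum flow, the strict case needs no separate treatment, and the dependence
on the parameter improves to $2^{O(k\log k)}$.

For hardness the gain is smaller. The constructions are Schlotter's in
substance. We verify them all through one lemma, and we drop the undeletable
arcs and the color classes from the $\mathsf{W}[1]$-hardness proof.

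\subsection{Related work}

Minimizing the number of violated constraints $a<b$ and $a=b$ is known as
$\textsc{MinCSP}(<,=)$. Dabrowski et al.~\cite{DJOOPS} solve it by a reduction
to \textsc{Subset Feedback Arc Set}. The latter problem has a second algorithm,
due to Kim et al.~\cite{KMPSW}, which uses flow augmentation. Osipov, Pilipczuk
and Wahlstr\"om~\cite{OPW} solve the more general
$\textsc{MinCSP}(<,=,\neq)$, again by flow augmentation. We know of no earlier
fixed-parameter algorithm for $\textsc{MinCSP}(<,=)$, or for the two master
list problems with ties, that avoids both of these tools.

Our algorithm follows the plan of Chen et al.~\cite{CLLOR} for
\textsc{Directed Feedback Vertex Set}: apply iterative compression~\cite{RSV},
guess the order of a few terminals, and find a skew multicut.
Lemma~\ref{lem:extend} is their skew multicut algorithm, in its arc version and
in different language; its proof is the usual important separator
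argument~\cite{Marx,Cygan}. The new step is Lemma~\ref{lem:shift}, which makes
this plan work in the presence of equalities. It has two precedents. An old
satisfying assignment serves as a fractional part in~\cite[Lemma~7]{OPW}, much
as in part~(a) of our lemma, and translation by a known solution is used to make
linear equations homogeneous in~\cite{DJOOW}. The idea of losing a factor of~2
by treating the two ends of an edge separately is from~\cite{Sch}.

\subsubsection{Organization.}
Section~\ref{sec:prelim} fixes notation and lists the results we cite.
Section~\ref{sec:initial} defines the problems and expresses two of them by
constraints. Section~\ref{sec:main} proves the theorem, beginning with hardness
for strict preferences and continuing with the algorithms for weak orders.
Section~\ref{sec:summary} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Graph-theoretic notions}

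Let $[r]=\{1,\dots,r\}$. Undirected graphs are simple. Digraphs have no loops
but may have parallel arcs; their cycles are directed, and their
\emph{components} are the weakly connected ones. We write $\fas(D)$ for the
least size of a \emph{feedback arc set} of~$D$, that is, a set of arcs meeting
every cycle.

Given $z\colon V(D)\to\mathbb{Q}$, an arc $(a,b)$ \emph{descends} if
$z(a)>z(b)$. The number of descending arcs is $\desc_D(z)$. The number of arcs
leaving a vertex set~$U$ is $d(U)$. Checking each arc gives the familiar
inequality
\begin{equation}
\label{eq:submod}
d(U\cup W)+d(U\cap W)\le d(U)+d(W).
\end{equation}

\subsection{Preference systems}

A \emph{preference system} $\I=(G,\preceq)$ consists of a graph $G=(V,E)$ and a
weak order $\preceq_v$ on the neighbors of each $v\in V$. We write $a\prec_v b$
if $v$ ranks $a$ strictly below~$b$, and $a\sim_v b$ for a tie. The system is
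\emph{strict} if distinct neighbors are never tied. For a set $S$ of edges or
vertices, $\I-S$ is the restriction of $\I$ to $G-S$.

A \emph{comparison} is a vertex $v$ together with an unordered pair of distinct
neighbors $a,b$. It has one of three outcomes: $a\prec_v b$, $a\sim_v b$, or
$b\prec_v a$. A function $x\colon V\to\mathbb{Q}$ \emph{agrees} with the
comparison if, respectively, $x(a)<x(b)$, $x(a)=x(b)$, or $x(b)<x(a)$. It is a
\emph{master list} if it agrees with all comparisons. The systems that have a
master list form the family~$\FamML$.

\subsection{Computational complexity}

An algorithm is \emph{FPT} if it takes time $f(k)N^{O(1)}$ on inputs of size $N$
with parameter~$k$, for a computable~$f$. An \emph{FPT $f(k)$-approximation} is
an FPT algorithm that finds a solution of size at most $f(k)\cdot k$ whenever
one of size at most $k$ exists. The following results are used only for the
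hardness statements.
\begin{itemize}
\item Computing $\fas(D)$ is $\mathsf{NP}$-hard~\cite{Karp}. Under the Unique
Games Conjecture, so is approximating it within any constant
factor~\cite{GMR}.
\item \textsc{Clique} is $\mathsf{W}[1]$-hard when parameterized by the size of
the clique~\cite{Cygan}.
\item \textsc{Hitting Set} asks for at most $k$ elements that meet each of a
given family of nonempty sets. It is $\mathsf{NP}$-hard~\cite{Karp} and
$\mathsf{W}[2]$-hard with parameter~$k$~\cite{Cygan}. Unless
$\mathsf{FPT}=\mathsf{W}[1]$, it has no FPT $f(k)$-approximation for any
computable~$f$, even in the special case \textsc{Dominating Set}~\cite{KLM}.
\end{itemize}

\section{Problem definition and initial results}
\label{sec:initial}

\subsection{The three distances}

Following~\cite{Sch}, we define:
\begin{itemize}
\item $\distswap(\I)$, the least number of comparisons with which a function
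$x\colon V\to\mathbb{Q}$ disagrees;
\item $\distedge(\I)$, the least size of a set $S\subseteq E$ with
$\I-S\in\FamML$;
\item $\distvert(\I)$, the least size of a set $S\subseteq V$ with
$\I-S\in\FamML$.
\end{itemize}
The problems MLS, MLED and MLVD ask whether the respective distance is at
most~$k$. For strict $\I$, the first distance is also the least number of swaps
of consecutive entries that lead to a system in~$\FamML$. Indeed, breaking the
ties of $x$ then adds no disagreement, and the number of such swaps needed to
pass between two linear orders is their number of inversions.

\subsection{Expressing the distances through order constraints}

An \emph{order system} $\C$ on a finite set $X$ of variables is a multiset of
constraints $a<b$ and $a=b$, where $a,b\in X$ are distinct. The number of
constraints violated by an assignment $x\colon X\to\mathbb{Q}$ is
$\cost_\C(x)$. It depends only on the weak order that $x$ induces on~$X$.

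Let $\Cswap$ have variable set $V$ and one constraint for each comparison
of~$\I$, namely $a<b$ if $a\prec_v b$, and $a=b$ if $a\sim_v b$. By definition,
its minimum cost is $\distswap(\I)$.

For edge deletions, we give each vertex $v$ its own copy $a_v$ of each
neighbor~$a$. The variables of $\Cedge$ are the vertices and these copies. Each
copy has the constraint $a_v=a$. Each comparison has the constraint $a_v<b_v$ if
$a\prec_v b$, and $a_v=b_v$ if $a\sim_v b$.

\begin{lemma}
\label{lem:edge}
The minimum cost of $\Cedge$ is at most $2\distedge(\I)$. From an assignment of
cost $c$ one can compute in polynomial time a set $S$ of at most $c$ edges with
$\I-S\in\FamML$.
\end{lemma}
\begin{proof}
Let $x$ be a master list for $\I-S$, where $S\subseteq E$. Put $x(a_v)=x(a)$
whenever $\{a,v\}\in E\setminus S$. For each~$v$, the copies placed so far are
ordered according to~$\preceq_v$. Insert the other copies belonging to $v$ one
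at a time while keeping this property, which is possible because $\mathbb{Q}$ is
dense and unbounded. Only the $2|S|$ constraints $a_v=a$ with $\{a,v\}\in S$ can
be violated.

Now let $x$ have cost~$c$. For each violated constraint, choose a copy $a_v$
occurring in it and put $\{a,v\}$ into~$S$. If $a$ and $b$ are distinct
neighbors of $v$ in $G-S$, then $x$ satisfies $a_v=a$, $b_v=b$, and the
constraint between $a_v$ and~$b_v$. Hence $x|_V$ is a master list for $\I-S$.
\qed
\end{proof}

\section{The complexity of the three distances}
\label{sec:main}

The following theorem is due to Schlotter~\cite{Sch}, except for the running
time bound in the presence of ties.

\begin{theorem}
\label{thm:main}
For arbitrary preference systems, with ties allowed:
\begin{itemize}
\item[(i)] MLS can be solved in time $2^{O(k\log k)}|\I|^{O(1)}$.
\item[(ii)] In the same time one can either find a set $S$ of at most
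$2\distedge(\I)$ edges with $\I-S\in\FamML$, or conclude that
$\distedge(\I)>k$.
\end{itemize}
Already for strict preference systems:
\begin{itemize}
\item[(iii)] MLS and MLED are $\mathsf{NP}$-hard, and under the Unique Games
Conjecture so is approximating them within any constant factor. This holds on
bipartite graphs in which one side has only vertices of degree~$2$.
\item[(iv)] MLED is $\mathsf{W}[1]$-hard with parameter~$k$.
\item[(v)] On bipartite graphs, MLVD is $\mathsf{NP}$-hard, is
$\mathsf{W}[2]$-hard with parameter~$k$, and has no FPT $f(k)$-approximation for
any computable $f$ unless $\mathsf{FPT}=\mathsf{W}[1]$.
\end{itemize}
\end{theorem}

\subsection{Strict preferences}

Let $D$ be a digraph. Assign to each arc a \emph{judge}, which is either a
vertex in another component of $D$ or a vertex outside~$D$. A judge is
\emph{private} if it lies outside $D$ and judges only one arc. Form a graph $G$
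on $V(D)$ and the judges by joining the judge of each arc to both ends of that
arc. These two edges are the \emph{support} of the arc. We require the following
condition.
\begin{itemize}
\item[$(*)$] Each vertex judges at most one arc per component of~$D$. If it has
more than one $G$-neighbor in a component, then these neighbors are exactly the
two ends of an arc it judges.
\end{itemize}

Fix a linear order of $V(G)$ in which each component of $D$ is an interval. Let
every vertex rank its neighbors in this order, except that the judge of an arc
$(a,b)$ always puts $a$ below~$b$. By~$(*)$, the exceptions only exchange
disjoint pairs of consecutive entries, so we get a strict preference
system~$\I_D$.

\begin{lemma}
\label{lem:judge}
We have $\distswap(\I_D)=\fas(D)$. For a set $S$ of edges or vertices,
$\I_D-S\in\FamML$ if and only if the arcs whose support lies in $G-S$ form no
cycle.
\end{lemma}
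\begin{proof}
Different arcs give different comparisons, each made by the judge of the arc.
For any function~$x$, every cycle has an arc $(a,b)$ with $x(a)\ge x(b)$, and
$x$ disagrees with the comparison of that arc. This proves
$\distswap(\I_D)\ge\fas(D)$ and the ``only if'' part.

Conversely, given an acyclic set $A$ of arcs, sort each interval topologically
with respect to~$A$. By~$(*)$, the resulting order agrees with all comparisons
except possibly those of the arcs outside~$A$. Take for $A$ the complement of a
minimum feedback arc set, or the set of arcs whose support lies in $G-S$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(iii)]
Give every arc of an arbitrary digraph $D$ a private judge. Then $(*)$ holds,
and $G$ is bipartite with the judges, all of degree~2, on one side. Every edge
lies in exactly one support, so Lemma~\ref{lem:judge} gives
$\distedge(\I_D)=\distswap(\I_D)=\fas(D)$. Moreover, the arcs affected by a
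solution of either problem form a feedback arc set of no greater size.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(iv)]
We ask whether a graph $H$ on vertex set $\mathbb{Z}_n$ has a clique of
size~$r$, where $2\le r\le n$. The digraph $D$ has one component for each
$i\in[r]$. It consists of vertices $(i,s)$ for $s\in\mathbb{Z}_n$, and of
internally disjoint paths $P(i,s,j)$ from $(i,s)$ to $(i,s+1)$ for
$s\in\mathbb{Z}_n$ and $j\in[r]\setminus\{i\}$. Each path $P(i,s,j)$ has $2n+1$
arcs, and those in even positions are named $e(i,s,j,t)$, $t\in\mathbb{Z}_n$.
The named arcs are pairwise vertex-disjoint.

If $\{s,t\}\in E(H)$, call $e(i,s,j,t)$ and $e(j,t,i,s)$ \emph{twins}, and let
the tail of each judge the other. All remaining arcs get private judges. The
supports of twins $(a,a')$ and $(b,b')$ share the edge $\{a,b\}$ and form the
path $a',b,a,b'$. These paths are vertex-disjoint and contain all edges of $G$
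inside $V(D)$. Thus $(*)$ holds, and only twins have intersecting supports.

Deleting arcs makes component $i$ acyclic exactly when, for some~$s_i$, it
breaks all $r-1$ paths $P(i,s_i,j)$. Fix $s_1,\dots,s_r$, so that $r(r-1)$ paths
are to be broken. Deleting one edge of $G$ breaks at most two of them. It can
break two if and only if they are $P(i,s_i,j)$ and $P(j,s_j,i)$ with
$\{s_i,s_j\}\in E(H)$. These pairs of paths are disjoint, so by
Lemma~\ref{lem:judge},
\[
\distedge(\I_D)=r(r-1)-\max_{s_1,\dots,s_r}
\bigl|\{\{i,j\}:\{s_i,s_j\}\in E(H)\}\bigr|.
\]
This is at most $k=\binom r2$ if and only if $H$ has a clique of size~$r$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(v)]
For each set $F$ of a \textsc{Hitting Set} instance, let $D$ have a separate
cycle of length $|F|+1$. Each element of $F$, regarded as a vertex outside~$D$,
judges one arc of this cycle, and the last arc gets a new private judge~$w_F$.
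Then $(*)$ holds and $G$ is bipartite. By Lemma~\ref{lem:judge}, a vertex set is
a solution if and only if for each $F$ it contains an element of~$F$, a vertex
of the cycle of~$F$, or~$w_F$. So every hitting set is a solution. Conversely,
replacing each vertex of the last two kinds by an element of the corresponding
$F$ turns a solution into a hitting set of no greater size. All three hardness
statements carry over.
\qed
\end{proof}

\subsection{Weakly ordered preferences}

Parts (i) and (ii) follow from one algorithm.

\begin{theorem}
\label{thm:order}
Given an order system $\C$ on $n$ variables and an integer $k\ge0$, one can find
an assignment of cost at most~$k$, or conclude that there is none, in time
$(2k+2)^{2k+2}\,4^k\,(n+|\C|)^{O(1)}$.
\end{theorem}

Let $D(\C)$ be the digraph on the variables with an arc $(a,b)$ for each
constraint $a<b$, and arcs $(a,b)$ and $(b,a)$ for each constraint $a=b$.
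Counting its descending arcs amounts to reading every $<$ as~$\le$. The next
lemma shows that a shift by a known solution makes up for the lost strictness.

\begin{lemma}
\label{lem:shift}
Suppose that $p\colon X\to[0,1)\cap\mathbb{Q}$ satisfies all constraints of an
order system~$\C$ on~$X$, and let $D=D(\C)$. Then
\begin{itemize}
\item[(a)] $\cost_\C(z+p)\le\desc_D(z)$ for every $z\colon X\to\mathbb{Q}$;
\item[(b)] $\desc_D(x-p)\le\cost_\C(x)$ for every $x\colon X\to\mathbb{Z}$.
\end{itemize}
\end{lemma}
\begin{proof}
For a constraint $a=b$ we have $p(a)=p(b)$, so shifting by $p$ does not change
whether it holds. Exactly one of its arcs descends if it fails, and none does if
it holds. It therefore contributes equally to both sides of (a) and of~(b).

For a constraint $a<b$ we have $0<p(b)-p(a)<1$. If $z(a)\le z(b)$, then $z+p$
satisfies it, which gives~(a). If $x$ satisfies it, then $x(b)-x(a)\ge1$, so its
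arc does not descend under $x-p$, which gives~(b).
\qed
\end{proof}

Minimizing the number of descending arcs when some values are prescribed is the
skew multicut problem of Chen et al.~\cite{CLLOR}. We include the proof.

\begin{lemma}
\label{lem:extend}
Let $D$ be a digraph, $T\subseteq V(D)$, $z_0\colon T\to\mathbb{Q}$, and
$k\ge0$ an integer. In time $4^k$ times a polynomial, one can find an extension
$z$ of $z_0$ to $V(D)$ with $\desc_D(z)\le k$, or conclude that there is none.
\end{lemma}
\begin{proof}
If $T=\emptyset$, return a constant function. Otherwise let $h=\max z_0$.
Replacing $z$ by $\min(z,h)$ creates no descending arc, so we consider only
extensions $z\le h$, and we truncate the results of recursive calls in this way.

Call $U\subseteq V(D)$ a \emph{cut} if $U\cap T=z_0^{-1}(h)$. By a maximum flow
computation, find the least value $\lambda$ of $d$ on cuts, and an
inclusion-maximal cut $U$ with $d(U)=\lambda$. For any extension $z\le h$, the
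set $W=z^{-1}(h)$ is a cut, and
\[
\desc_D(z)=d(W)+\desc_{D-W}(z).
\]
So we reject if $\lambda>k$. Raising $z$ to $h$ on $U$ replaces $W$ by
$U\cup W$. This does not increase the second term. By~\eqref{eq:submod} it does
not increase the first either, since $U\cap W$ is a cut and hence
$d(U\cap W)\ge d(U)$. We may therefore add $U$ to~$T$, with prescribed
value~$h$.

If $\lambda=0$, no arc with an end in $U$ can descend, so we delete $U$ and
recurse. Otherwise, take an arc $(u,v)$ leaving~$U$. Either it descends or
$z(v)=h$, so a solution exists if and only if one of the following two branches
has one.
\begin{itemize}
\item Delete the arc and decrease $k$ by one. Then $\lambda$ drops by at most
one.
\item If $v\notin T$, prescribe the value $h$ at~$v$. Then $\lambda$ grows, by
the maximality of~$U$.
\end{itemize}
The quantity $2k-\lambda$ decreases in both branches, does not increase in the
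step for $\lambda=0$, and is positive whenever we branch. Each path of the
recursion thus has at most $2k$ branchings and at most $|V(D)|$ other steps.
\qed
\end{proof}

\noindent
{\bf FPT algorithm for order systems.}
We insert the constraints one by one and maintain an assignment $p$ of cost at
most~$k$. When its cost reaches $k+1$, we guess new values for the variables of
the violated constraints, subtract~$p$, extend by Lemma~\ref{lem:extend}, and
add $p$ back. Algorithm~\ref{alg:compress} describes this step.

\begin{algorithm}[t]
\caption{Compression for an order system $\C$ on $n$ variables, given an
assignment $p$ of cost $k+1$}
\label{alg:compress}
\begin{algorithmic}[1]
\State Move the values of $p$ into $\{0,\frac1n,\dots,\frac{n-1}n\}$, keeping
their weak order.
\State Let $\C_0$ be the constraints that $p$ satisfies and $\C_1$ those it
violates.
\State Let $T$ be the set of variables occurring in $\C_1$.
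\ForAll{$g\colon T\to\{n,2n,\dots,|T|n\}$ with $\cost_{\C_1}(g)\le k$}
  \State Apply Lemma~\ref{lem:extend} to $D(\C_0)$ and $z_0=g-p|_T$ with budget
  $k-\cost_{\C_1}(g)$.
  \If{an extension $z$ is found} {\bf return} $z+p$.
  \EndIf
\EndFor
\State Report that no assignment has cost at most $k$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:order}]
Suppose that Algorithm~\ref{alg:compress} returns $z+p$. This assignment equals
$g$ on~$T$, so by Lemma~\ref{lem:shift}(a), applied to~$\C_0$, its cost is at
most $\cost_{\C_1}(g)+\desc_{D(\C_0)}(z)\le k$.

Conversely, suppose that some $x$ has cost at most~$k$. Keeping its weak order,
we may assume that $x$ is integer-valued and maps $T$ into
$\{n,2n,\dots,|T|n\}$. Indeed, send its distinct values on $T$ to $n,2n,\dots$
in increasing order; every gap then has room for the at most $n-1$ other values.
For $g=x|_T$, the function $x-p$ extends~$z_0$, and Lemma~\ref{lem:shift}(b)
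gives
\[
\desc_{D(\C_0)}(x-p)\le\cost_{\C_0}(x)\le k-\cost_{\C_1}(g).
\]
Hence the algorithm returns an assignment.

Starting with no constraints and $p=0$, we call Algorithm~\ref{alg:compress} at
most once per insertion. If a call fails, then already a subsystem has no
assignment of cost at most~$k$, and we reject. Since $|T|\le2k+2$, each call
uses Lemma~\ref{lem:extend} at most $(2k+2)^{2k+2}$ times. By line~1, all
assigned values have $O(\log n)$ bits.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(i) and (ii)]
For (i), apply Theorem~\ref{thm:order} to $\Cswap$. For~(ii), apply it to
$\Cedge$ with budgets $0,1,\dots,2k$. If all calls fail, then $\distedge(\I)>k$
by Lemma~\ref{lem:edge}. Otherwise the first success gives an assignment of
minimum cost, which the same lemma turns into a solution with at most
$2\distedge(\I)$ edges.
\qed
\end{proof}

For strict preferences, $\Cswap$ has no equalities and its minimum cost is
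$\fas(D(\Cswap))$. Any algorithm for feedback arc sets can then replace
Theorem~\ref{thm:order}. Using that of Lokshtanov et al.~\cite{LRS} gives the
explicit running time stated in~\cite{Sch} for this special case of MLS.

\section{Summary and further research}
\label{sec:summary}

The classification rests on two observations. Lemma~\ref{lem:judge} turns cycles
of a digraph into obstructions to a master list, and gives the three hardness
statements. Lemma~\ref{lem:shift} turns the compression step for strict
inequalities and equalities into a cut problem, and gives both algorithms.

The shift works because an equality satisfied by $p$ is unchanged when $p$ is
subtracted. This fails for a constraint $a\le b$: if $p(a)<p(b)$ and
$x(a)=x(b)$, then both assignments satisfy it, but the arc $(a,b)$ descends
under $x-p$. Our argument therefore does not solve \textsc{Subset Feedback Arc
Set}, which corresponds to the constraints $<$ and~$\le$. It would be
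interesting to find an equally elementary algorithm for that problem.

\end{document}
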